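# Short Proofs for Operations on Probabilistic Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Choi and Darwiche proved that two Probabilistic Sentential Decision Diagrams (PSDDs) on a common vtree can be multiplied in time proportional to the product of their sizes. We give a short, self-contained proof of this theorem: sample the two PSDDs independently, and condition on the samples being equal. The normalizing constants become probabilities of agreement, and the new parameters are given by Bayes' rule. We also reprove the companion result that summing out one variable can force exponential growth. That proof is a dimension count which never examines a vtree, and it applies to every deterministic arithmetic circuit.

## 1 Introduction

Arithmetic circuits can represent large probability distributions compactly while keeping inference efficient [Darwiche, 2003]. Which operations are efficient depends on the class of circuits. For the Probabilistic Sentential Decision Diagram (PSDD) of Kisa et al. [2014], the two basic operations were settled by Shen et al. [2016]. Their main result, Theorem 3 of that paper, is that PSDDs on a common vtree can be multiplied in quadratic time. Their Theorem 5 shows that summing out a variable can increase the size exponentially.

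A proof of the multiplication theorem must do more than produce a small circuit with the right values. The circuit has to be a PSDD again, so its parameters must be locally normalized and its primes must form partitions. The original proof carries normalizing constants through an algebraic expansion, starts from a sixteen-entry table of base cases, and obtains the time bound from caching. Later proofs for more general circuits [Vergari et al., 2021, Wang et al., 2024] produce an unnormalized circuit, which takes further work to turn into a PSDD.

In this paper, we read the product off a single experiment. Draw independent samples from distributions $Pr_1$ and $Pr_2$. Given that the samples are equal, their common value has distribution proportional to $Pr_1 Pr_2$. This is a familiar description of a product of experts [Hinton, 2002]. When applied to every pair of PSDD nodes, it gives objects that are correct and normalized by definition, and we only have to see that they fit together. The resulting circuit and time bound are those of Shen et al. Their proof was already short, so the gain here is modest: a more direct derivation of the same recurrence. For summing out, we use a different argument and obtain a stronger statement.

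Section 2 defines PSDDs, Section 3 treats multiplication, and Section 4 treats summing out. Section 5 compares our arguments with earlier ones, and Section 6 concludes. Both proofs are given in full in the Appendix, and neither uses an earlier theorem about circuits.

## 2 Representing Distributions Using PSDDs

All variables take values in $\{0,1\}$.

**Definition 1 (Factor)** *A* factor *is a non-negative real function on the instantiations of a set of variables. Its* support *is the set on which it is positive. It is a* distribution *if its values add up to one. Factors are multiplied pointwise.*

A *vtree* is a full binary tree whose leaves are in bijection with the variables. The children of an internal node $u$ are written $u^l$ and $u^r$, and the variables of $u$ are those at the leaves below it.

**Definition 2 (PSDD)** *A* PSDD node *at vtree node $u$ denotes a factor over the variables of $u$. We use the same letter for the node and its factor.*

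*If $u$ is a leaf, the node is a table of two parameters $(a(0),a(1))$, which is either a distribution or zero.*

*If $u$ is internal, the node is a list of* elements *$(p_i,s_i,\alpha_i)$. The* primes *$p_i$ are nodes at $u^l$, the* subs *$s_i$ are nodes at $u^r$, and the parameters $\alpha_i$ are non-negative. The node denotes*

$$a=\sum_i \alpha_i\, p_i\, s_i, \tag{1}$$

*and it must satisfy two conditions.*

- **(P)** *No prime is zero, and each instantiation of the variables of $u^l$ lies in the support of exactly one prime.*
- **(W)** *We have $\alpha_i=0$ iff $s_i$ is zero, and the $\alpha_i$ add up to one unless they are all $0$.*

*A* PSDD normalized for vtree $v$ *is a node $n$ at the root of $v$, together with the nodes reachable from it. Nodes may be shared. The* size *$|n|$ is the number of elements plus the number of leaf nodes.*

This is the usual definition in arithmetic notation. To recover the underlying Boolean circuit, or SDD [Darwiche, 2011], replace each leaf table by its support ($\bot$, $X$, $\neg X$ or $X\vee\neg X$), sums by or-gates, and products by and-gates. Condition (W) is the parameter convention of Kisa et al. [2014], with the irrelevant parameters of unsatisfiable nodes set to $0$. Under it, a term $\alpha_ip_is_i$ is positive exactly where $p_i$ and $s_i$ both are, so each gate is true exactly on the support of its node. Condition (P) therefore says that the primes are consistent, mutually exclusive and exhaustive.

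By (1) and (W), every non-zero node is a distribution, and it can be *sampled* as follows. At a leaf, draw from the table. Otherwise, choose element $i$ with probability $\alpha_i$, and then independently draw the left part of the instantiation from $p_i$ and the right part from $s_i$. A zero node chooses nothing and produces no sample.

A PSDD $n$ *represents* a factor $f$ if $f=\kappa\cdot n$ for some constant $\kappa$. As in Shen et al. [2016], arithmetic operations have unit cost.

## 3 Multiplying PSDDs by Conditioning on Agreement

Algorithm 1 fills two arrays, indexed by pairs of nodes $a,b$ that sit at the same vtree node. The entry $\kappa_{ab}$ will be the probability that independent samples from $a$ and $b$ agree. The entry $N_{ab}$ will be a PSDD node for their common value, given that they agree. We read $0/0$ as $0$ throughout.

---

**Algorithm 1** Product$(n_1,n_2,v)$

**input:** PSDDs $n_1,n_2$ normalized for vtree $v$

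1. **for** each node $u$ of $v$, children before parents, **do**
2. &emsp;**for** each node $a$ of $n_1$ at $u$ and each node $b$ of $n_2$ at $u$ **do**
3. &emsp;&emsp;**if** $u$ is a leaf **then**
4. &emsp;&emsp;&emsp;$\kappa_{ab}\leftarrow a(0)b(0)+a(1)b(1)$, and $N_{ab}\leftarrow$ the table $ab/\kappa_{ab}$
5. &emsp;&emsp;**else**, where $a$ has elements $(p_i,s_i,\alpha_i)$ and $b$ has elements $(q_j,r_j,\beta_j)$,
6. &emsp;&emsp;&emsp;$\eta_{ij}\leftarrow\alpha_i\,\beta_j\,\kappa_{p_iq_j}\,\kappa_{s_ir_j}$ for all $i,j$
7. &emsp;&emsp;&emsp;$\kappa_{ab}\leftarrow\sum_{i,j}\eta_{ij}$
8. &emsp;&emsp;&emsp;$N_{ab}\leftarrow\{(N_{p_iq_j},\,N_{s_ir_j},\,\eta_{ij}/\kappa_{ab}) : \kappa_{p_iq_j}>0\}$
9. **return** $(N_{n_1n_2},\kappa_{n_1n_2})$

---

**Theorem 1** *Let $n_1$ and $n_2$ be PSDDs normalized for vtree $v$, with distributions $Pr_1$ and $Pr_2$. In time $O(|n_1|\,|n_2|)$, Algorithm 1 returns a PSDD $n$ normalized for $v$ and a constant $\kappa$ such that*

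$$Pr_1(\mathbf{x})\,Pr_2(\mathbf{x})=\kappa\cdot n(\mathbf{x})\quad\text{for all instantiations }\mathbf{x}.$$

The output $n$ is a distribution unless $Pr_1$ and $Pr_2$ have disjoint supports, in which case $\kappa$ and $n$ are both zero.

Shen et al. [2016] state their theorem for a recursive procedure, which evaluates the same array entries on demand. Its base case is our Line 4, its Lines 11–12 are our Lines 6–7, and its Lines 9, 13 and 14 make up our Line 8. Its caches ensure that no pair is expanded twice. Its Line 15 merges nodes with identical element lists, which changes no factor. Theorem 1 thus covers that procedure as well, under the usual assumption of unit-cost hashing.[^1]

[^1]: One may also relax the convention of Kisa et al. and allow a zero parameter on a satisfiable input of an or-gate. In that case, first run Algorithm 1 with positive parameters on all satisfiable inputs, to obtain the Boolean circuit. Then compute the parameters of that circuit from the true ones, giving arbitrary admissible parameters to any node with $\kappa_{ab}=0$. Such nodes enter their parents with weight $0$, so the product is unaffected.

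## 4 Summing Out a Variable by Counting Parameters

Summing out $U$ from a factor $f(U,\mathbf{X})$ gives the factor $(\sum_U f)(\mathbf{x})=f(0,\mathbf{x})+f(1,\mathbf{x})$. Our lower bound for this operation needs only one property of PSDDs.

**Definition 3 (Deterministic Circuit)** *An* arithmetic circuit *is built by sums and products from non-negative parameters and indicators of events $X=x$. It is* deterministic *if, at every complete instantiation, no sum has two non-zero inputs. It* represents *any constant multiple of the factor it computes.*

A PSDD is such a circuit. Each leaf table is a weighted sum of two indicators, and (P) leaves at most one non-zero term in (1).

**Theorem 2** *For every $m\ge1$ there is a factor $f(U,X_1,\dots,X_m)$, represented by a PSDD of size $O(m)$, such that every deterministic arithmetic circuit representing $\sum_U f$ has at least $2^m-1$ parameters. In particular, every PSDD for $\sum_U f$, on any vtree, has size at least $(2^m-1)/2$.*

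This implies Theorem 5 of Shen et al. [2016]. The parameter bound is exact, since a full table, scaled so that one entry is $1$, uses $2^m-1$ parameters. The factor is

$$f(0,\mathbf{x})=1,\qquad f(1,\mathbf{x})=\prod_{i=1}^m t_i^{x_i}, \tag{2}$$

for algebraically independent positive reals $t_1,\dots,t_m$. The values of a deterministic circuit are products of its parameters, while the $2^m$ values of $\sum_U f$ satisfy no multiplicative relation.

Real parameters are allowed in the original statement, although the original example happens to have small rational ones. To keep that additional feature, let $t_i$ be the $i$-th prime number and apply the counting argument of Shen et al. at the rightmost vtree leaf, say $X_k$. Fix the other variables and put $w=\prod_{i\ne k}t_i^{x_i}$. Starting at the root of a PSDD for $\sum_U f$, repeatedly pass to the sub whose prime is positive. This ends at a leaf table proportional to $(1+w,\,1+t_kw)$. The ratio $(1+t_kw)/(1+w)$ is strictly increasing in $w$, and $w$ takes $2^{m-1}$ values. So this PSDD has at least $2^{m-1}$ leaf nodes.

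## 5 Related Work

Pairing the nodes of two circuits goes back to the Apply operation on ordered binary decision diagrams [Bryant, 1986]. It was extended to structured circuits by Pipatsrisawat and Darwiche [2008] and to SDDs by Darwiche [2011], from whom we take the observation that two partitions intersect in a partition. Sampling from a product by waiting for independent samples to agree appears in Hinton [2002]. For hidden Markov models, Lyngsø et al. [1999] compute the probability of agreement by dynamic programming over pairs of states. Our proof of Theorem 1 combines these ideas.

The closest proof is that of Shen et al. [2016], who reach our Equation (4) by expanding, regrouping and renormalizing. In our proof the product identity is a definition, and Equation (4) is the law of total probability. A conditional distribution on one variable is already a leaf node, so no table of base cases is needed. The time bound is a count of loop iterations. We also check conditions (P) and (W) and cover vanishing constants, which their proof leaves implicit.

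Vergari et al. [2021] multiply compatible circuits by a recursion with separate cases for input, sum and product units, and Wang et al. [2024] extend this to semirings. Loconte et al. [2024] express the same pairing through Kronecker products when squaring layered circuits. These results cover more circuits than Theorem 1, but their conclusions do not include (P) or (W). To obtain a PSDD from them, one must also remove zero primes, check exhaustiveness, and normalize locally, for example as in Peharz et al. [2015]. In our proof, the agreement probabilities both identify the zero primes and supply the normalization.

For summing out, Shen et al. [2016] count distinct conditional distributions along the rightmost path of the vtree. Fargier et al. [2014] study the corresponding operations on ordered real-valued diagrams. Exponential lower bounds for circuits that are both deterministic and decomposable are known through communication complexity [Bova et al., 2016, Choi and Darwiche, 2017]; see Kahdian et al. [2026] for their consequences for disjunction and forgetting. Those bounds already hold at the level of supports, whereas ours depends on the numerical values. That the values of a deterministic circuit are products of its parameters is also known, and underlies the notion of a complete parameter set in Choi and Darwiche [2017]. We combine it with algebraically independent coefficients, a classical device in algebraic complexity [Bürgisser et al., 1997].

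## 6 Conclusion

We derived quadratic-time multiplication of PSDDs by conditioning two independent samples on their agreement. The event of agreement splits along the vtree in the same way as the samples do, so the conditioned process is again a PSDD. We also showed, by counting dimensions, that summing out one variable from a linear-size PSDD can leave a factor for which no deterministic circuit has fewer parameters than a table.

## A Proofs

**Proof of Theorem 1** Sample independently from two nodes $a$ and $b$ at the same vtree node, and let $E$ be the event that they produce equal samples. Let $\kappa_{ab}=Pr(E)$. Let $a\circ b$ be the distribution of the common sample given $E$, or zero if $\kappa_{ab}=0$. By definition,

$$a\,b=\kappa_{ab}\cdot(a\circ b). \tag{3}$$

It suffices to show, going up the vtree, that the algorithm computes this $\kappa_{ab}$ and that $N_{ab}$ is a PSDD node for $a\circ b$. At a leaf, Line 4 is the definition.

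At an internal vtree node, the samples agree iff their left parts agree and their right parts agree. Once elements $i$ and $j$ have been chosen, these are two independent experiments of the same kind, one on $(p_i,q_j)$ and one on $(s_i,r_j)$. Hence $Pr(i,j,E)=\eta_{ij}$. If this is positive, then given $i$, $j$ and $E$, the two parts of the common sample are independent, with distributions $p_i\circ q_j$ and $s_i\circ r_j$. By the law of total probability,

$$\kappa_{ab}=\sum_{i,j}\eta_{ij},\qquad a\circ b=\sum_{i,j}\frac{\eta_{ij}}{\kappa_{ab}}\,(p_i\circ q_j)\,(s_i\circ r_j). \tag{4}$$

Line 8 lists these terms, omitting those whose prime is zero. The list satisfies both conditions of Definition 2.

- **(P)** Each left instantiation lies in the support of exactly one $p_i$ and exactly one $q_j$. By (3), it lies in the support of exactly one $p_i\circ q_j$.
- **(W)** The parameters are the probabilities $Pr(i,j\mid E)$, or are all $0$. If $s_i\circ r_j$ is zero, then $\eta_{ij}=0$. If not, then $s_i$ and $r_j$ are non-zero, so for a listed element all four factors of $\eta_{ij}$ are positive.

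Each pair of elements and each pair of leaf nodes is handled at most once, at constant cost. The time is therefore $O(|n_1|\,|n_2|)$. $\square$

**Proof of Theorem 2** Choose positive reals $t_1,\dots,t_m$ that satisfy no non-zero polynomial with integer coefficients. They can be chosen one at a time, since each choice excludes only countably many numbers. Define $f$ by (2).

For the small PSDD, use the vtree $(U,(X_1,(X_2,\dots)))$. A positive, fully factorized distribution is a chain of one-element nodes, each having a leaf table as its prime and the rest of the chain as its sub. Both $f(0,\cdot)$ and $f(1,\cdot)$ are proportional to such distributions. Join their chains under a root whose primes are the two literals of $U$, with parameters proportional to $2^m$ and $\prod_i(1+t_i)$. This PSDD represents $f$ and has size $O(m)$.

The values of $\sum_U f$ are the numbers $1+t_S$, where $S\subseteq\{1,\dots,m\}$ and $t_S=\prod_{i\in S}t_i$. Suppose this factor is $\kappa$ times the output of a deterministic circuit with $k$ positive parameters. A non-zero sum in that circuit merely copies one of its inputs, so every non-zero value is a product of parameters, possibly with repetitions. The $2^m$ numbers $\log(1+t_S)$ thus lie in the rational span of $k+1$ numbers: $\log\kappa$ and the logarithms of the positive parameters. To conclude that $k+1\ge2^m$, we show that they are linearly independent over $\mathbb{Q}$.

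Otherwise $\prod_S(1+t_S)^{c_S}=1$ for some integers $c_S$, not all zero. After negative powers are moved to the other side, this is a polynomial equation with integer coefficients. By the choice of the $t_i$, it holds identically. Take an inclusion-minimal $T$ with $c_T\neq0$, and substitute $t_i=1$ for $i\in T$ and $t_i=0$ for $i\notin T$. Every other $S$ with $c_S\ne0$ has an element outside $T$, so its factor becomes $1$. This leaves $2^{c_T}=1$, a contradiction.

Finally, a PSDD has one parameter per element and two per leaf node, which gives the bound on its size. $\square$
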